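\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DS}{\texttt{BlockAVL}\xspace}
\newcommand{\RSL}{\texttt{RobustSL}\xspace}
\newcommand{\Search}{\texttt{Search}}
\newcommand{\Oh}{\mathcal{O}}

\title{Robust Learning-Augmented Dictionaries:\\ A Short Deterministic Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short deterministic proof of the theorem of Zeynali, Kamali, and
Hajiesmaili (ICML 2024) that a dynamic ordered dictionary with frequency
predictions can be both optimally consistent and optimally robust. List the $n$
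keys by decreasing prediction, and store consecutive pieces of the list in
ordinary balanced trees, as in Iacono's working-set structure. The key in
position $r$ is then found with at most $1+6\log r$ comparisons. Robustness is
the inequality $r\le n$, and consistency is the inequality $r\le 1/\hat f$,
where $\hat f$ is the key's prediction. The proof needs no probability, no
threshold, no weighted search structure, and no rebuilding. All bounds hold in
the worst case, and the consistency constant is smaller than the original one.
\end{abstract}

\section{Introduction}

An ordered dictionary stores $n$ keys under searches, insertions, and deletions,
and answers queries such as successor and rank. Balanced search trees and skip
lists spend $\Oh(\log n)$ time per operation. When some keys are requested much
more often than others, the better target is an average search cost proportional
to the entropy of the requests. Splay trees~\cite{ST85} reach this target by
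restructuring on every access. Nearly optimal static trees~\cite{Meh75} reach it
without restructuring, but they must be given the frequencies.

A learning-augmented dictionary is given only predictions of the frequencies. It
should be \emph{consistent}, meeting the entropy bound when the predictions are
right, and \emph{robust}, keeping the logarithmic bound whatever they are. After
work on treaps by Lin, Luo, and Woodruff~\cite{LLW22} and Cao et
al.~\cite{Cao22}, Zeynali, Kamali, and Hajiesmaili~\cite{ZKH24} proved that a
dynamic dictionary can have both properties. Their structure, \RSL, is a layered
skip list. Shorter arguments are due to Fu et al.~\cite{Fu25} and to Goyal,
Sridhar, and Zheng~\cite{GSZ25}.

These three works build or cite a weighted search structure, and protect keys
with tiny predictions by a cutoff that depends on $n$ (\S\ref{sec:known}). Both
steps become unnecessary if one discards the predicted values and keeps only
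their order. The position of a key in that order is at most $n$ and at most the
reciprocal of its prediction. A single bound in terms of position therefore
proves both halves of the theorem.

\paragraph{Contributions.}
The ingredients below are classical (\S\ref{sec:trees}). Our contribution is the
observation that they prove the whole theorem, including updates, from a
textbook fact about unweighted trees.
\begin{itemize}
\item In \S\ref{sec:structure} we describe \DS, a deterministic linear-space
dictionary whose searches do not modify it. It is Iacono's working-set
structure~\cite{Iac01} with recency replaced by predicted frequency.

\item In \S\ref{sec:analysis} we show that \DS has consistency $6$
(Theorem~\ref{thm:cons}) and performs every search and update in $\Oh(\log n)$
worst-case time (Theorem~\ref{thm:rob}). The bounds in~\cite{ZKH24} are expected
for searches and amortized for updates, and the consistency constant there
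exceeds $7.5$. The complete proof is Appendix~\S\ref{app:search}--\ref{app:rob}.

\item In \S\ref{sec:ext} we recover the secondary queries of~\cite{ZKH24}. Since
\DS is not a skip list, we also include a direct proof of the search bounds for
\RSL itself. The main proof does not use it.
\end{itemize}

\section{Preliminaries}

Logarithms have base $2$. The set of keys currently stored is $S$, and $n=|S|$;
in asymptotic bounds we assume $n\ge2$. Each key $x$ is inserted with a
prediction $\hat f_x\ge0$, and $\sum_{x\in S}\hat f_x\le1$ at all times. A
comparison has outcome $<$, $=$, or $>$. We write $\Search(x)$ for the number of
comparisons in a search for $x$.

\subsection{Dictionaries and Optimality}

Suppose that an operation sequence contains $m$ successful searches, of which
$mf_x$ are for $x$. Their entropy is $H(f)=\sum_{x:f_x>0}f_x\log(1/f_x)$. Every
fixed search tree spends $\Omega(mH(f))$ comparisons on them~\cite{Meh75}, and
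has a key that costs $\Omega(\log n)$. This motivates the two measures
of~\cite{ZKH24}.

\begin{definition}[Consistency and robustness]
A dictionary has \emph{consistency} $c$ if, whenever $\hat f=f$, these $m$
searches use at most $m\,(cH(f)+\Oh(1))$ comparisons. It is \emph{optimally
consistent} if $c$ is a constant. It is \emph{optimally robust} if searches,
insertions, and deletions take $\Oh(\log n)$ time for all predictions.
\end{definition}

The additive constant is not written in~\cite{ZKH24}. It is unavoidable, because
a search makes a comparison even when $H(f)=0$. The consistency stated there is
$4/(p\log(1/p))$, where $p$ is the promotion probability of the skip list. Its
smallest value is $4e\ln2>7.5$.

\subsection{Balanced Trees and Working Sets}\label{sec:trees}

We import only the following fact, in which weights and predictions play no part.

\begin{fact}[AVL trees~\cite{AVL62}; see {\cite[\S6.2.3]{Knu98}}]\label{fact:avl}
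An AVL tree with $k\ge1$ keys uses $\Oh(k)$ space. A search in it, successful or
not, makes at most $\frac32\log(k+1)$ comparisons. Search, insertion, deletion,
minimum, and maximum take $\Oh(\log(k+1))$ worst-case time.
\end{fact}

The working-set structure~\cite{Iac01,BCDI07} orders keys by their last access
and cuts this order into balanced trees of doubly exponential size. It restores
the sizes by shifting one key across each boundary. We borrow both the sizes and
the shifts. Bose et al.~\cite{BFHM16} use such blocks, ordered by probability,
for static predecessor search. Search times bounded through the position of a key
also occur in Frederickson's implicit structures for weighted keys~\cite{Fre85},
in the recency-ordered skip lists of Ergun et al.~\cite{ESSS01}, and, for
randomly ordered keys, in~\cite{LLW22}. The fact that the $r$th largest
probability is at most $1/r$ is a standard tool in source coding~\cite{Wyn72}.

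\subsection{Earlier Consistent and Robust Dictionaries}\label{sec:known}

\RSL~\cite{ZKH24} groups keys into classes by doubly exponential ranges of
predicted \emph{value}, as the treaps of~\cite{Cao22} do. It merges all classes
below a cutoff that depends on $n$, stacks the classes in one skip list, and
estimates how many towers overflow their layer. When $n$ drifts, the list is
rebuilt. The same paper has a warm-up for fixed $n$ that searches one skip list
per class in turn. That warm-up uses the same geometric sum as our
Lemma~\ref{lem:search}, but it too needs the cutoff.

Fu et al.~\cite{Fu25} work with a fixed key set. They promote $x$ through about
$\log(n\hat f_x)$ levels deterministically and then at random, and bound the
expected work on each level.

Goyal, Sridhar, and Zheng~\cite{GSZ25} give the shortest derivations that we know
of. \emph{Thresholding} replaces $\hat f_x$ by $\max\{\hat f_x/2,1/(2n)\}$ and
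rebuilds as $n$ changes. \emph{Pairing} abandons a search after $\Theta(\log n)$
steps and consults a second, ordinary dictionary. Both are reductions to a
dynamic dictionary that is already consistent, such as a biased search
tree~\cite{BST85}, weighted treap~\cite{SA96}, or biased skip list~\cite{BBG05}.
A complete proof along these lines must include the analysis of that structure.
Table~\ref{tab:proofs} lists what each proof requires.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Proof & Search bound rests on & Robustness from & When $n$ changes\\
\midrule
\RSL~\cite{ZKH24} & random layered skip list & cutoff class & rebuild\\
Fu et al.~\cite{Fu25} & random biased skip list & levels tied to $n$ & ($n$ is fixed)\\
Thresholding~\cite{GSZ25} & a weighted dictionary & raised predictions & rebuild\\
Pairing~\cite{GSZ25} & a weighted dictionary & time-out and fallback & no extra step\\
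This paper & AVL trees, geometric sum & $r\le n$ & no extra step\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs.}\label{tab:proofs}
\end{table}

\section{Consistent and Robust Dictionaries}

We describe the dictionary in \S\ref{sec:structure}, state its guarantees in
\S\ref{sec:analysis}, and treat extensions in \S\ref{sec:ext}.

\subsection{\DS, a Dictionary Ordered by Predictions}\label{sec:structure}

\paragraph{High-level idea.}
The \emph{predicted order} lists $S$ by decreasing prediction, with ties broken
by key. Let $r_x\in\{1,\dots,n\}$ be the position of $x$ in this order. We cut the
list into blocks whose search costs roughly double, so the last block searched
dominates the total. The boundaries are fixed positions, independent of $n$ and
of the predictions. An update shifts the other keys by at most one position, so
it takes only a constant number of tree operations per block.

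\paragraph{Algorithmic details.}
Block $B_0$ holds the key in position $1$. For $j\ge1$, let
\begin{equation}\label{eq:blocks}
B_j=\{x\in S:\ 2^{j-1}\le\log r_x<2^j\}.
\end{equation}
Thus the blocks cover positions $1$, $2$--$3$, $4$--$15$, $16$--$255$, and so on.
The \emph{capacity} of $B_j$ is the number of positions it covers, which is less
than $2^{2^j}$. We keep a list of the nonempty blocks with their sizes and
capacities. Each block is stored in two AVL trees, one in key order and one in
predicted order. The second tree supplies the \emph{first} and \emph{last} key of
the block in predicted order. Positions are not stored, and the space is $\Oh(n)$.
\begin{itemize}
\item \emph{Search for $x$.} Search the key-ordered trees of $B_0,B_1,\dots$ in
turn, until $x$ is found or the blocks run out.
\item \emph{Insert $x\notin S$.} Add $x$ to $B_0$. While some $B_j$ exceeds its
capacity, move its last key to $B_{j+1}$. Create a block when it is first needed.
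\item \emph{Delete $x\in S$.} Find $x$ and remove it from its block $B_j$. For
$i=j+1,j+2,\dots$ up to the final block, move the first key of $B_i$ to
$B_{i-1}$. Discard the final block if it is empty.
\end{itemize}

\subsection{Theoretical Analysis of \DS}\label{sec:analysis}

The first lemma bounds the cost of a search by the position of its key.

\begin{lemma}[Appendix~\S\ref{app:search}]\label{lem:search}
If $x\in S$, then $\Search(x)\le1+6\log r_x$. An unsuccessful search in a nonempty
dictionary makes at most $1+6\log n$ comparisons.
\end{lemma}

The same geometric sum pays for updates.

\begin{lemma}[Appendix~\S\ref{app:update}]\label{lem:update}
An insertion or deletion produces the blocks of the new set $S$ in $\Oh(\log n)$
worst-case time.
\end{lemma}

Consistency now follows from $r_x\le1/\hat f_x$.

\begin{theorem}[Appendix~\S\ref{app:cons}]\label{thm:cons}
Every $x\in S$ with $\hat f_x>0$ has $\Search(x)\le1+6\log(1/\hat f_x)$. If
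$\hat f=f$, the $m$ successful searches use at most $m(1+6H(f))$ comparisons,
however they are interleaved with updates. Hence \DS has consistency $6$.
\end{theorem}

Robustness follows from $r_x\le n$.

\begin{theorem}[Appendix~\S\ref{app:rob}]\label{thm:rob}
For arbitrary predictions, every search, insertion, and deletion in \DS takes
$\Oh(\log n)$ worst-case time. Hence \DS is optimally robust.
\end{theorem}

\subsection{Discussion and Extensions}\label{sec:ext}

\paragraph{Changing the predictions.}
A prediction is changed by a deletion and an insertion. Because \DS only compares
predictions, they need not be normalized. For weights $w_x$ with current total
$W$, the search bound reads $1+6\log\min\{n,W/w_x\}$. For the same reason, the
entropy bound holds whenever the predictions order the keys as the true
frequencies do, even if their values are wrong.

\paragraph{Secondary queries.}
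Let $\texttt{rank}(x)$ count the stored keys that are at most $x$. Let
$\texttt{select}(t)$ return the $t$th smallest key, and let $\texttt{range}(x,y)$
list the keys in $[x,y]$. Although the keys are spread over several trees, the
query bounds of~\cite{ZKH24} still hold.

\begin{proposition}[Appendix~\S\ref{app:queries}]\label{prop:queries}
\DS can be augmented, keeping all the bounds above, so that
\texttt{predecessor}$(x)$, \texttt{successor}$(x)$, and \texttt{rank}$(x)$ take
$\Oh(\Search(x))$ time, \texttt{range}$(x,y)$ with $z$ results takes
$\Oh(\Search(x)+z)$ time, and \texttt{select}$(t)$ takes $\Oh(\log n)$ time.
\end{proposition}

\paragraph{The original skip list.}
For readers who want the bounds for \RSL itself, we prove the following. The
argument is the level-by-level count of Pugh~\cite{Pug90}, which Fu et
al.~\cite{Fu25} apply to towers with forced promotions. We claim no novelty for
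that method.

\begin{proposition}[Appendix~\S\ref{app:rsl}]\label{prop:rsl}
Fix the parameters $p,\theta\in(0,1)$ of \RSL on $n$ keys. The expected cost of a
search for a stored key $x$ is $\Oh(\log n)$. If $p\le1/2$, it is also at most
$\frac{4}{p\log(1/p)}\log(1/\hat f_x)+\Oh(1)$.
\end{proposition}

The range $p\le1/2$ includes the value $0.368$ chosen in~\cite{ZKH24}. That paper
does not state the restriction, but the appendix shows that its classification
rule requires it.

\section{Conclusion}

Optimal consistency and optimal robustness both follow from finding the $r$th key
of the predicted order in $\Oh(1+\log r)$ time, and ordinary balanced trees
suffice for that. We have not optimized the constant $6$. The randomized skip
list of~\cite{Fu25} has a smaller one, and we make no claim about practical
performance. It would be interesting to find an equally short argument for a
single deterministic binary search tree.

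\appendix

\section{Proofs of the Main Results}

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}
\begin{proof}
Searching $B_0$ takes one comparison. Since $|B_i|+1\le2^{2^i}$, searching $B_i$
takes at most $\frac32\cdot2^i$ comparisons by Fact~\ref{fact:avl}. If $x\in B_j$
with $j\ge1$, then $2^j\le2\log r_x$ by~\eqref{eq:blocks}, so
\[
\Search(x)\le1+\tfrac32\sum_{i=1}^{j}2^i\le1+3\cdot2^j\le1+6\log r_x .
\]
An unsuccessful search ends in the block that contains position $n$, so the same
sum applies with $n$ in place of $r_x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:update}}\label{app:update}
\begin{proof}
Both updates end with every block full, except that the final one may be below
capacity. It remains to check that each block precedes all later blocks in
predicted order. In an insertion, a full block receives one key and passes on its
last key. The keys it keeps precede the key passed on. They also come no later
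than the block's old last key, so they precede all keys in later blocks. In a
deletion, moving the first key of a block to the previous block preserves the
order of the blocks.

An update performs $\Oh(1)$ tree operations on each $B_i$, which holds at most
$2^{2^i}$ keys throughout. If $B_J$ is the highest-numbered block involved, the
total time is $\sum_{i\le J}\Oh(2^i)=\Oh(2^J)$. This is $\Oh(\log n)$
by~\eqref{eq:blocks}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}
\begin{proof}
The first $r_x$ keys all have predictions at least $\hat f_x$, so
$r_x\hat f_x\le1$. Lemma~\ref{lem:search} gives
$\Search(x)\le1+6\log(1/\hat f_x)$ whenever $x$ is stored. If $\hat f=f$, the
searches cost at most $\sum_{x:f_x>0}mf_x(1+6\log(1/f_x))=m(1+6H(f))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rob}}\label{app:rob}
\begin{proof}
A search takes time proportional to its number of comparisons, which is at most
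$1+6\log n$ by Lemma~\ref{lem:search} and $r_x\le n$. Lemma~\ref{lem:update}
covers updates.
\end{proof}

\section{Proofs of the Extensions}

\subsection{Proof of Proposition~\ref{prop:queries}}\label{app:queries}
\begin{proof}
Keep all keys in a doubly linked list in key order, with a pointer from each tree
node to its key's list entry. For $x\in S$, a search reaches this entry, and hence
the neighbors of $x$ and any range that starts at $x$. For $x\notin S$, the search
meets the predecessor of $x$ in every block that has one, and the largest of these
is its predecessor in $S$. The successor is symmetric. This also locates the list
position of a new key.

For \texttt{rank} and \texttt{select} we use difference encoding, as
in~\cite{ST83}. Give each key $y$ the value $\texttt{rank}(y)$, computed in the
whole of $S$. In each key-ordered tree, the root stores its value and every other
node stores its value minus its parent's. A sum along the search path recovers the
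value. The rank of an absent key is that of its predecessor, or $0$ if it has
none. Values increase with keys, so $\texttt{select}(t)$ searches the blocks for
the value $t$, in $\Oh(\log n)$ time by the sum in Appendix~\S\ref{app:search}.

It remains to maintain the fields. Rotating, attaching, splicing out, or replacing
a node changes $\Oh(1)$ fields, so a key can enter or leave a tree with its value
within the bounds of Fact~\ref{fact:avl}. If $x$ is absent from a tree, the keys
greater than $x$ are certain nodes on the search path of $x$ together with their
right subtrees. To add $\delta$ to all their values, add $\delta$ to the field of
each such path node and subtract $\delta$ from the field of its left child, if
any. Over all blocks this takes $\Oh(\log n)$ time. Do it with $\delta=1$ before
inserting $x$, and give $x$ the value one more than the number of smaller keys. Do
it with $\delta=-1$ after deleting $x$.
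\end{proof}

\subsection{Proof of Proposition~\ref{prop:rsl}}\label{app:rsl}

We first restate \RSL, taking the classes from the rule in Equation~(1)
of~\cite{ZKH24}. Put
\[
a=\frac{\log\theta}{\log p},\qquad
\lambda_y=\min\Bigl\{\log_{1/p}\frac1{\hat f_y},\ \frac{\log n}2\Bigr\},\qquad
D(c)=\sum_{k=0}^{c}\lceil a2^k\rceil .
\]
The class $c_y$ is the least integer $c\ge0$ with $a2^c\ge\lambda_y$. Write
$d_y=D(c_y)$. Number the levels by integers that increase downward. Key $y$
occupies level $d_y-X_y$ and every level below it, where the $X_y$ are independent
and $\Pr[X_y\ge k]=p^k$ for $k=0,1,\dots$. A search for $x$ starts on the highest
nonempty level, moves right past smaller keys, descends when the next key is
larger or missing, and stops at $x$. It does not repeat a comparison with the key
that made it descend. Implicit constants may depend on $p$ and $\theta$.

\begin{proof}
Condition on the set of keys on level $d$. Each of them is \emph{promoted}, that
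is, also lies on level $d-1$, independently with probability $p$ or $1$. The
search can make two kinds of comparison on level $d$. It can scan the run of
unpromoted keys immediately to the left of $x$, whose expected length is at most
$\sum_{k\ge1}(1-p)^k=1/p-1$. It can also test the first key that is at least $x$,
if that key is unpromoted, which has probability at most $1-p$. So each level
costs at most $1/p-p$ in expectation.

The search ends by level $d_x$. For an integer $s\ge0$, charge the comparisons on
level $-s$ and above to the keys that reach level $-s$. This gives
\begin{equation}\label{eq:rsl}
\mathbb E[\Search(x)]\le\sum_y p^{\,d_y+s}+(1/p-p)(d_x+s).
\end{equation}
We have $0\le D(c)-a(2^{c+1}-1)\le c+1$. Also $a2^{c_y}\ge\lambda_y$, and
$a2^{c_y-1}<\lambda_y$ if $c_y\ge1$. Hence
\[
2\lambda_y-a\le d_y\le4\lambda_y+\Oh(\log(2+\lambda_y)).
\]
With $s=\lceil\log_{1/p}n\rceil$, the sum in~\eqref{eq:rsl} is at most $1$, and
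the expected cost is $\Oh(\log n)$.

If $p\le1/2$, take $s=0$. Then
$p^{d_y}\le\theta^{-1}\max\{\hat f_y^{\,2},p^{\log n}\}\le\theta^{-1}(\hat f_y+1/n)$,
so the sum is at most $2/\theta$. Therefore
\[
\mathbb E[\Search(x)]
\le\frac{4\lambda_x}p-4p\lambda_x+\Oh(\log(2+\lambda_x))
\le\frac{4\lambda_x}p+\Oh(1),
\]
and $\lambda_x\le\log(1/\hat f_x)/\log(1/p)$ finishes the proof.
\end{proof}

If the search does repeat comparisons, then~\eqref{eq:rsl} holds with $1/p$ in
place of $1/p-p$ and with the sum divided by $1-p$. The leading constant is
unchanged, and the additive term becomes $\Oh(\log\log(4/\hat f_x))$.

\paragraph{Why $p\le1/2$ is needed.}
Let $p>1/2$ and $n=\lfloor2^{a2^{c+1}}\rfloor$ with $c\to\infty$. Let the largest
key $x$ have $f_x=\hat f_x=1$, so that $H(f)=0$. The other towers are identically
distributed and have $d_y\le\log n+\Oh(\log\log n)$. Each of them reaches level
$-\lceil\sqrt{\log n}\,\rceil$ with probability at least $n^{\log p-o(1)}$, whereas
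$x$ does so with probability $o(1)$.

Fix $0<\varepsilon<1+\log p$. Uniformly for $n^{1-\varepsilon}\le j<n$, one of the
$j$ keys immediately before $x$ is taller than $x$ with probability $1-o(1)$. By
symmetry, with probability at least $(1-o(1))/j$ the leftmost of these $j$ keys is
taller than $x$ and at least as tall as the others. In that case the search
compares it with $x$. Summing over $j$ gives expected cost $\Omega(\log n)$,
although the entropy is zero.

\end{document}
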